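# Upgrading General Networks Under Diameter and Hard Budget Constraints

Claude

*Autonomous unpublished manuscript*

Let $G=(V,E)$ be a connected undirected network in which each edge $e$ can be shortened, down to length zero, at cost $c(e)$ per unit of length, and let $\rho=\max c/\min c$. We give a polynomial algorithm that never exceeds a given budget and brings the diameter, or the eccentricity of a given vertex, within a factor $O(\min\{\rho,|V|\})$ of the best value attainable with this budget. For uniform costs, the factor is a (large) absolute constant. Unless P = NP, no polynomial algorithm achieves the factor $\rho^{1-\epsilon}$ or $|V|^{1-\epsilon}$ on all instances, for any fixed $\epsilon>0$. We also obtain constant factors for locating a central tree-shaped facility of bounded length, with partial edges allowed, and for the connected $p$-center problem in unweighted graphs.

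**Keywords:** network upgrade; diameter; approximation algorithms; spanning trees; facility location problems

## 1. DIAMETER AND ECCENTRICITY LOWERING IN GENERAL NETWORKS

We are given a connected undirected graph $G=(V,E)$ with positive rational lengths $l(e)$ and costs $c(e)$. A *lowering* is a vector $x$ with $0\le x(e)\le l(e)$ for all $e\in E$, and its *cost* is $\sum_e c(e)x(e)$. Under the lengths $l-x$, the *eccentricity* $R_{l-x}(s)$ is the largest distance from the vertex $s$ to a vertex, and the *diameter* $D_{l-x}$ is the largest distance between two vertices. We study the following problems:

PROBLEM DLP$(G,l,c,D)$: Find a cheapest lowering with $D_{l-x}\le D$.

PROBLEM DLP\*$(G,l,c,B)$: Among the lowerings of cost at most $B$, find one minimizing $D_{l-x}$.

The problems ELP$(G,l,c,s,R)$ and ELP\*$(G,l,c,s,B)$ are defined in the same way with the eccentricity of $s$. Their optimal values are denoted by $\mathrm{Bud}_R(s)$ and $\mathrm{Rad}_B(s)$.

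Chepoi, Noltemeier, and Vaxès [1] solved all four problems on trees in $O(|V|^2)$ time. For general networks, they observed that a reduction of Drangmeister et al. [2] makes the cost as hard to approximate as SET COVER (see also [12]). Bicriteria algorithms are known for upgrading problems [2] and for the closely related diameter-constrained spanning tree problem. For the latter, one can lose $O(\log|V|)$ on both cost and diameter [8], or $O(1/\epsilon)$ on one of them and $O(|V|^\epsilon/\epsilon)$ on the other [4, 5]. These guarantees allow the budget to be exceeded, so they do not approximate DLP\* or ELP\*.

For uniform costs, ELP\* amounts to locating a tree-shaped facility of bounded length [3]. Its discrete counterpart is the NP-hard *connected $p$-center problem* [10]: in an unweighted graph, choose at most $p$ vertices inducing a connected subgraph, so as to minimize the largest distance from a vertex to this set. Leitert and Dragan [6] approximated it with an additive error proportional to the tree-breadth of the graph or to the cluster diameter of a layering partition. We know of no earlier constant-factor approximation in general graphs for either location problem, or for DLP\* and ELP\* with uniform costs.

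We show that the budget need not be exceeded at all. In polynomial time, we find a lowering of cost at most $\mathrm{Bud}_R(s)$ and eccentricity $O(\min\{\rho,|V|\})\cdot R$, where $\rho=\max c/\min c$. The other three problems follow. Thus, for uniform costs, the SET COVER barrier disappears once the diameter is relaxed by a constant factor. Our constant is of order $10^8$ and is not optimized; for the connected $p$-center problem, it is 36. Unless P = NP, the exponents of $\rho$ and $|V|$ cannot be reduced. In the instances proving this, $\rho$ grows polynomially with $|V|$.

As in [1], we view each edge as a segment of length $l(e)$. The union of these segments is the *network* $\mathcal G$, and $d$ is the distance between its points. Subgraphs are identified with their edge sets and with the corresponding subsets of $\mathcal G$. A *core* is a connected union $S$ of finitely many closed pieces of edges, with $s\in S$. We write $l(S)$ for its total length. *Contracting* $S$ means setting $x(e)=l(S\cap e)$, and this gives $d_{l-x}(v,s)\le d(v,S)$ for every vertex $v$.

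Since the budget is hard, every error has to be paid for by a saving elsewhere. In Section 2, we treat networks whose edges are short compared with $R$. As in [6], we join disjoint shortest paths and pay for the connections by cutting off the ends of the paths. The new ingredient is a lower bound valid in every network (Lemma 2). In Section 3, we select the long edges, with an error proportional to the number of certain three-way branchings, called claws. Their greedy choice is inspired by the leafy forests of Lu and Ravi [7] and the contraction of triples by Zelikovsky [11]. In Section 4, we show that the claws pay for this error. Section 5 deals with arbitrary costs and with hardness.

## 2. AN ALGORITHM FOR NETWORKS WITH SHORT EDGES

In Sections 2–4, we assume that $c\equiv1$. Let $T\subseteq\mathcal G$ be a tree rooted at $s$; the root is never counted as a leaf. For $t\ge0$, let $T^t$ be the core consisting of $s$ and of all points of $T$ that have a descendant at distance at least $t$ along $T$.

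**Lemma 1.** *(i) Every point of $T$ is within distance $t$ of $T^t$ along $T$.*

*(ii) If $T^t$ has $\lambda$ leaves, then $l(T^t)\le l(T)-\lambda t$.*

*(iii) If $R_{l-x}(s)\le t$ and $T$ is a shortest path tree from $s$ for the lengths $l-x$, then $l(T^t)\le\sum_e x(e)$. Here $T^t$ is still defined with the lengths $l$.*

**Proof.** For (i), move toward $s$ for $t$ units or until $s$ is reached. For (ii), a path of length $t$ has been removed below each leaf of $T^t$, and these paths are disjoint. For (iii), partition the edges of $T$ into descending paths which, after their first edge, always continue toward a deepest descendant. Such a path $Q$ contributes $\max\{l(Q)-t,0\}\le\sum_{e\in Q}x(e)$ to $l(T^t)$. ■

Hence $\mathrm{Bud}_R(s)$ is the least length of a core within distance $R$ of all vertices. Algorithm 1 competes with the cores that are within distance $r>0$ of all *points*.

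**Algorithm 1** SKELETON$(G,l,s,r)$

```
h := 8r;  S := {s};  U := {s}
while some vertex is at distance more than 3h from S do
    let v be such a vertex furthest from s
    follow a shortest path from v to s up to the first point q with d(q,U) ≤ h
    let P be the traversed path
    let L be a shortest path from q to a nearest point u of U
    add to S the path L, and the path P without its first h units
    U := U ∪ P
return S
```

**Lemma 2.** *Let $P$ be a subpath of a shortest path to $s$, with $d(s,P)\ge4r$. If a core $S^*$ is within distance $r$ of every point of $P$, then its intersection with $N(P)=\{w:d(w,P)<4r\}$ has length at least $l(P)$.*

**Proof.** The function $\varphi(w)=d(s,w)$ is 1-Lipschitz and maps $P$ onto an interval of length $l(P)$. Let $K$ be the closure of one of the finitely many components of $S^*\cap N(P)$, and set
$$W=\{w\in K:d(w,P)\le r\},\qquad I_K=\bigcup_{w\in W}[\varphi(w)-r,\varphi(w)+r].$$
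The sets $I_K$ cover $\varphi(P)$. It therefore suffices to show that the measure $|I_K|$ is at most $l(K)$ whenever $W\ne\emptyset$.

Since $S^*$ is connected and $s\notin N(P)$, some point $z\in K$ has $d(z,P)=4r$. Cut the cycles of $K$ by duplicating finitely many points. Then $K$ becomes a tree of the same length, on which $\varphi$ is still 1-Lipschitz and $W$ is at distance at least $3r$ from $z$.

Let $w_-$ and $w_+$ minimize and maximize $\varphi$ on $W$, and put $\Lambda=\varphi(w_+)-\varphi(w_-)$. Then $|I_K|\le\Lambda+2r$. Let $Q$ be the path of $K$ between $w_-$ and $w_+$. If the path from $z$ to some point of $W$ shares no segment with $Q$, then $l(K)\ge\Lambda+3r$, and we are done.

Otherwise, all paths from $z$ to $W$ reach $Q$ at the same point $z'$, after a distance $\sigma$, and continue toward $w_-$ or toward $w_+$. This splits $W$ into compact sets $W_-\ni w_-$ and $W_+\ni w_+$. Let $y_-$ maximize $\varphi$ on $W_-$, let $y_+$ minimize $\varphi$ on $W_+$, and put $\Lambda_\pm=|\varphi(w_\pm)-\varphi(y_\pm)|$. Then $|I_K|\le\Lambda_-+\Lambda_++4r$.

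The length of a tree spanned by three points is half the sum of their pairwise distances. So the subtrees spanned by $z',w_-,y_-$ and by $z',w_+,y_+$ have lengths at least
$$\tfrac12\big(\Lambda_-+\varphi(z')-\varphi(w_-)+3r-\sigma\big)\quad\text{and}\quad\tfrac12\big(\Lambda_++\varphi(w_+)-\varphi(z')+3r-\sigma\big).$$
These subtrees and the path from $z$ to $z'$ meet only at $z'$. Consequently,
$$l(K)\ge\tfrac12(\Lambda+\Lambda_-+\Lambda_+)+3r,$$
which is the average of our two upper bounds on $|I_K|$. ■

**Proposition 1.** *SKELETON returns in polynomial time a core $S$ within distance $24r$ of every vertex. Moreover, $l(S)\le l(S^*)$ for each core $S^*$ within distance $r$ of every point of $\mathcal G$.*

**Proof.** Inductively, every point of $U$ is within distance $h$ of $S$. Hence $d(v,U)>2h$, so that $l(P)>h$ and $d(P,U)=l(L)=h$.

To see that $S$ remains connected, we show that $u\in S$. Otherwise, $u$ lies on an earlier path $P'$, at a distance $t<h$ from its first vertex $v'$. The vertex $v$ was eligible when $v'$ was chosen, so
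$$d(s,q)\ge d(s,v')-t-h\ge d(s,v)-t-h.$$
Thus $l(P)\le t+h$ and $d(v,S)\le l(P)+h+(h-t)\le3h$, a contradiction.

No vertex is chosen twice, and the positions of all computed points are integer combinations of $h$ and the edge lengths. So the algorithm is polynomial. Each iteration increases $l(S)$ by at most $l(P)$. The paths $P$ are at distance at least $8r$ from each other and from $s$. The sets $N(P)$ are therefore disjoint, and Lemma 2 gives $l(S)\le\sum l(P)\le l(S^*)$. ■

**Corollary 1.** *For uniform costs, one can find in polynomial time a lowering of cost at most $\mathrm{Bud}_R(s)$ and eccentricity at most $24R+12\max_e l(e)$. The connected $p$-center problem in unweighted graphs has a factor 36 approximation algorithm.*

**Proof.** For the first assertion, take $r=R+\frac12\max_e l(e)$ and contract the resulting core.

For the second, assume $p<|V|$, so that the optimal value $R$ is a positive integer. Try all possibilities for $R$ and for a vertex $s$ of an optimal set. A spanning tree of this set is a core of length at most $p-1$ within distance $r=R+\frac12$ of every point. Since $h$ is an integer, SKELETON uses only whole edges. It returns a connected subgraph with at most $p-1$ edges, within distance $24R+12\le36R$ of every vertex. ■

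## 3. SELECTING THE LONG EDGES

An optimal core need not come close to the middle of a long edge, so Lemma 2 gives no information about such edges. We now decide which of them to keep. Let $R>0$, rescale the lengths so that $R=1$, and set
$$\gamma=10^4,\qquad a=5\gamma,\qquad \tau=40a.$$

A *mark* is a vertex, or a point of an edge whose distance along this edge from one of its ends is a multiple of $a$. A *claw* consists of four marks, a *center* $q$ and three *tips* $y_1,y_2,y_3$, such that
$$d(q,y_i)\le5a\quad\text{and}\quad d(y_i,y_j)\ge|d(q,y_i)-d(q,y_j)|+2a\qquad(i\ne j).\tag{1}$$
Its *support* is the set of at most four edges containing one of these marks as an inner point.

The center is within distance $5a$ of $V$. Otherwise, all tips lie on the edge containing $q$, two of them on the same side of $q$, contrary to (1). Thus the tips are within distance $10a$ of $V$, only $O(|E|)$ marks occur in claws, and all claws can be listed in polynomial time.

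For $A\subseteq E$, let $\mathrm{mst}(A)$ be the least length of a spanning tree containing $A$, or $\infty$ if $A$ contains a cycle. The algorithm maintains a set $Y$ of tips. A mark is *free* if it is at distance at least $a$ from every point of $Y$.

**Algorithm 2** SELECT$(G,l)$

```
A := ∅;  Y := ∅
while some claw has three free tips and a support C
      with mst(A ∪ C) ≤ mst(A) + 9 do
    add C to A, and add the three tips to Y
let M be a shortest spanning tree containing A
return (A, M)
```

From now on, $A$, $Y$, and "free" refer to the end of the algorithm, and $k$ is the number of selected claws. We have $|A|\le4k$ and $l(M)=\mathrm{mst}(A)\le\mathrm{mst}(\emptyset)+9k$. The $3k$ points of $Y$ are pairwise at distance at least $a$.

Call an edge $f\in M\setminus A$ *long* if $l(f)>\tau$. Its *cut* consists of the edges of $G$ joining the two components of $M-f$. By the choice of $M$, all of them have length at least $l(f)$. The *bundle* $E_f$ consists of the edges $e$ of this cut such that $l(e)\le l(f)+3$ and each end of $e$ is within distance $7a$ of the end of $f$ on the same side.

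Let $H$ consist of $M$, the bundles, and all edges of length at most $\tau+3$ that belong to the cut of no long edge.

**Lemma 3.** *Every edge of length at most $\tau$ belongs to $H$ and to no bundle. The bundles are pairwise disjoint, and every spanning tree of $H$ contains an edge of each bundle.*

**Proof.** The first assertion holds because the cut of a long edge contains only edges longer than $\tau$. Let $e\in E_f$, and let $f'\ne f$ be long. Neither $f$ nor a path of length at most $7a$ crosses the cut of $f'$, so $e$ does not cross it either. Hence the bundles are disjoint, and $E_{f'}$ is exactly the set of edges of $H$ in the cut of $f'$. ■

**Proposition 2.** *There exist a spanning tree $T$ with $A\subseteq T\subseteq H$ and a core $S\subseteq T$ such that every point of $T$ is within distance $1$ of $S$ along $T$, and*
$$l(S)\le\mathrm{Bud}_1(s)+93k+12.$$

**Proof.** We use the *exchange property*: for spanning trees $T,T'$ and $e\in T\setminus T'$, there is $f\in T'\setminus T$ such that both $T-e+f$ and $T'+e-f$ are spanning trees.

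Let $T_*$ be a shortest path tree from $s$ after an optimal lowering. For a spanning tree $T$, put
$$\Phi(T)=l(T)-l(T_*)+3|T\setminus T_*|.$$

**Fact 1.** *Every spanning tree $T$ contains a core of length at most $\mathrm{Bud}_1(s)+\Phi(T)$ that is within distance $1$, along $T$, of every point of $T$.*

**Proof.** Start with $T_*^1$, whose length is at most $\mathrm{Bud}_1(s)$. Extend it inside $T_*$ to the lower end of each edge of $T_*\setminus T$ and to both ends of each edge of $T\setminus T_*$. By Lemma 1(i), this adds at most $3|T\setminus T_*|$ to its length. The resulting subtree contains all edges of $T_*\setminus T$. It meets each component of the forest $T\cap T_*$ in a nonempty connected set, which is within distance 1 of every point along this component. Replacing the edges of $T_*\setminus T$ by those of $T\setminus T_*$ gives the required core. ■

It remains to find $T$ with $A\subseteq T\subseteq H$ and $\Phi(T)\le93k+12$. Let $T_1$ minimize $\Phi$ among the spanning trees of $G$ containing $A$.

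**Fact 2.** *(i) $\Phi(T_1)\le21k$.*

*(ii) If $M'\supseteq A$ is a spanning tree and $e\in T_1\setminus M'$, then $M'+e-f$ is a spanning tree for some $f\in M'\setminus T_1$ with $l(e)\le l(f)+3$.*

**Proof.** (i) Let $A=\{e_1,\dots,e_j\}$ and $A_i=\{e_1,\dots,e_i\}$. Starting from $T_*$, we insert these edges in order. Suppose that the current tree $T$ contains $A_{i-1}$ but not $e_i$, and let $M_i$ be a shortest spanning tree containing $A_i$. There is $g\in T\setminus M_i$ such that $T+e_i-g\supseteq A_i$ and $M_i-e_i+g\supseteq A_{i-1}$ are spanning trees. The second tree shows that
$$l(e_i)-l(g)\le\mathrm{mst}(A_i)-\mathrm{mst}(A_{i-1}).$$
We continue with the first tree. At the end, $\Phi\le9k+3|A|\le21k$.

(ii) The exchange property gives $f$ such that $T_1-e+f$ is also a spanning tree. This tree contains $A$, so $0\le\Phi(T_1-e+f)-\Phi(T_1)\le l(f)-l(e)+3$. ■

**Fact 3.** *At most $24k+4$ edges of $T_1$ lie outside $H$.*

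**Proof.** Let $N$ be a maximal set of marks of $M$ pairwise at distance at least $2a$, and let $F$ be a minimum spanning tree of the metric space $(N,d)$. Each mark of $M$ is within distance $2a$ of $N$, and consecutive marks are within distance $a$. Therefore, the edges of $F$ have length at most $5a$. If $y,y'$ are two neighbors of $q$ in $F$, then
$$d(y,y')\ge\max\{d(q,y),d(q,y')\}\ge|d(q,y)-d(q,y')|+2a.\tag{2}$$
So no point of $N$ has three free neighbors: they would give a claw supported in $M$, and SELECT would not have stopped.

Each point of $Y$ is at distance less than $a$ from at most one point of $N$. Thus the number $b$ of nonfree points of $N$ is at most $3k$. They induce a forest in $F$ and have at most two free neighbors each, so their degrees sum to at most $4b\le12k$. The degrees of the free points therefore sum to at least $2|N|-2-12k$. This sum also counts the free neighbors of all points of $N$. Hence all but at most $12k+2$ points of $N$ have two free neighbors. Call the remaining points *exceptional*.

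Now let $e\in T_1\setminus H$. Let $f$ be a longest edge of $M\setminus A$ on the path of $M$ between the ends of $e$. By Fact 2(ii), $f$ exists and $l(e)\le l(f)+3$. If $f$ were not long, then $e$ would have length at most $\tau+3$ and belong to the cut of no long edge, contrary to $e\notin H$. So $f$ is long, $l(e)>\tau$, and $e\notin E_f$.

It follows that an end $u$ of $e$ is at distance more than $7a$ from the end of $f$ on its side. It is at distance more than $\tau$ from the other end. Let $q$ be a point of $N$ nearest to $u$, so that $d(u,q)\le2a$. Let $z$ be the mark of $e$ located $a$ units from $u$. This mark is free, because $e\notin A$ contains no point of $Y$ in its interior. Since $l(e)>40a$,
$$d(z,w)=a+d(u,w)\quad\text{if } d(u,w)\le7a\text{ and } w\text{ is not an inner point of } e.\tag{3}$$

We assert that $q$ is exceptional. Suppose that it has two free neighbors $y,y'$. The points $q,y,y'$ lie on $M$ within distance $7a$ of $u$, hence not on $f$. By (3), we have $d(q,z)\le3a$ and
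$$d(y,z)\ge d(q,z)\ge d(q,z)-d(q,y)+2a,$$
$$d(y,z)+d(q,z)=2a+d(u,y)+d(u,q)\ge d(q,y)+2a.$$
The same holds for $y'$. Together with (2), this gives a claw with center $q$ and free tips $y,y',z$. Its support lies in the tree $M+e-f$, which contains $A$ and has length at most $l(M)+3$. This contradicts the halting rule.

Finally, suppose that three edges $e_1,e_2,e_3\in T_1\setminus H$ yield the same point $q$. Let $u_i,z_i$ be their associated points. Then $d(u_i,u_j)\le4a$, and (3) gives
$$d(u_1,z_i)=a+d(u_1,u_i)\le5a,\qquad d(z_i,z_j)=2a+d(u_i,u_j)\quad(i\ne j).$$
By the triangle inequality, we obtain a claw with center $u_1$, free tips $z_1,z_2,z_3$, and support $C=\{e_1,e_2,e_3\}$. Three applications of Fact 2(ii), starting from $M$, show that $\mathrm{mst}(A\cup C)\le l(M)+9$, again a contradiction. Thus each exceptional point accounts for at most two edges. ■

To finish the proof of Proposition 2, remove the edges $e\in T_1\setminus H$ one at a time. The exchange property replaces $e$ by an edge $f\in M\setminus A$ such that $M+e-f$ is a spanning tree. Hence $l(f)\le l(e)$, and $\Phi$ increases by at most 3. The final tree satisfies $A\subseteq T\subseteq H$ and $\Phi(T)\le21k+3(24k+4)=93k+12$. ■

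## 4. PAYING WITH THE CLAWS AND AN ALGORITHM FOR UNIFORM COSTS

Let $T$ and $S$ be as in Proposition 2. Since $A\subseteq T$, the marks of all selected claws lie on $T$. A core passing near many claws has either many leaves or many detours, and in both cases it can be shortened.

**Lemma 4.** *There is a core $S^+\subseteq H$ with $l(S^+)\le\mathrm{Bud}_1(s)$ such that*

*(a) every point of $T$ is within distance $7a$ of $S^+$ along $T$;*

*(b) $S^+$ contains every point of $T$ at distance at least $17a$ from $V$.*

**Proof.** Let $S_0=S^\gamma$. Every point of $T$ is within distance $\gamma+1\le a/4$ of $S_0$ along $T$. In particular, a point of $T\setminus S_0$ is within distance $a/4$ of the lower end of its edge. Thus $S_0$ satisfies (a) and (b), and we are done if $S_0=\{s\}$. Otherwise, $S_0$ has $\lambda\ge1$ leaves and $l(S_0)\le l(S)-\gamma\lambda$. Let $d_0$ denote the distance along $S_0$.

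For every mark $w$ of a selected claw, fix $\bar w\in S_0$ with $d(w,\bar w)\le a/4$. The points $\bar y$, $y\in Y$, are pairwise at distance at least $a/2$. For each selected claw, (1) gives
$$d(\bar q,\bar y_i)\le\tfrac{11}{2}a,\qquad d(\bar y_i,\bar y_j)\ge|d(\bar q,\bar y_i)-d(\bar q,\bar y_j)|+\tfrac12a\quad(i\ne j).\tag{4}$$

Call the root, the leaves, and the branching points of $S_0$ its *nodes*. They divide $S_0$ into fewer than $2\lambda$ paths, called *arcs*. A selected claw is *clear* if each of $\bar y_1,\bar y_2,\bar y_3$ is at $d_0$-distance more than $6a$ from all nodes. On each arc, at most 13 points $\bar y$ lie within $6a$ of a given end. Hence the number $k'$ of clear claws is at least $k-52\lambda$.

Every clear claw has a tip $y$ such that
$$d_0(\bar y,\bar q)\ge d(\bar y,\bar q)+\gamma.\tag{5}$$
Indeed, otherwise the three paths of $S_0$ from the points $\bar y_i$ to $\bar q$ are shorter than $6a$, so they lie in one arc. Two of them are then nested, and
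$$d(\bar y_i,\bar y_j)\le|d_0(\bar q,\bar y_i)-d_0(\bar q,\bar y_j)|\le|d(\bar q,\bar y_i)-d(\bar q,\bar y_j)|+\gamma,$$
contrary to (4).

Fix such a tip for each clear claw, and define the *zone* of the claw as
$$Z=\{w\in S_0:d_0(\bar y,w)<d(\bar y,\bar q)+\gamma\}.$$
It is an open subpath of an arc, with midpoint $\bar y$ and radius less than $6a$. By (5), $\bar q\notin Z$.

Two clear claws *conflict* if their zones intersect, or if the point $\bar q$ of one lies in the zone of the other. A zone meets at most 24 zones whose midpoints lie further along its arc, and each point lies in at most 24 zones. So there are at most $48k'$ conflicting pairs. By Turán's theorem, we can choose at least $k'/97$ clear claws without conflicts.

Regard $S_0$ as an abstract tree and process the chosen claws in turn. Since there are no conflicts, when a claw is processed, the current tree still contains $\bar q$ and contains $Z$ as a path without branching points. The path from $\bar y$ to $\bar q$ traverses one of the two open halves of $Z$. Delete this half, and join $\bar y$ to $\bar q$ by a new path of length $d(\bar y,\bar q)$. The result is a tree containing $s$ that is shorter by $\gamma$.

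At the end, map the new paths to shortest paths of $\mathcal G$, and let $S^+$ be the resulting core. Then
$$l(S)-l(S^+)\ge\gamma\lambda+\gamma\,\frac{k-52\lambda}{97}=\gamma\,\frac{k+45\lambda}{97}\ge100(k+1).$$
Proposition 2 now gives $l(S^+)\le\mathrm{Bud}_1(s)$.

The new paths are shorter than $6a$ and have their ends on $T$, so they lie in $H$ by Lemma 3. Each point deleted from $S_0$ is within distance $6a$, along $T$, of a retained point $\bar y$, and $d(\bar y,V)\le10a+a/4$. This proves (a) and (b). ■

The core $S^+$ is used only in the analysis. To apply Proposition 1, we make the bundles short. Define lengths $l'$ on $H$ by $l'(e)=l(e)-(l(f)-\tau)$ for $e\in E_f$, and $l'(e)=l(e)$ otherwise. Every bundle edge then has length between $\tau$ and $\tau+3$. We will pay for this reduction on only one edge of each bundle, at a total cost of
$$\Delta=\sum_{f\text{ long}}(l(f)-\tau).$$

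**Algorithm 3** LOWER$(G,l,s)$

```
(A, M) := SELECT(G, l);  construct the bundles, H, and l'
S := SKELETON(H, l', s, 30a)
delete from S the inner points of all bundle edges not wholly contained in S
while S contains two edges e, e' of the same bundle do
    replace the interior of e' by two shortest paths of G
    joining its ends to the corresponding ends of e
x(e) := l'(S ∩ e) for e ∈ H, and x(e) := 0 otherwise
for each long edge f do
    let e_f be the edge of E_f contained in S, or f if there is none
    x(e_f) := x(e_f) + l(f) − τ
return x
```

**Proposition 3.** *For unit costs, LOWER returns in polynomial time a lowering of cost at most $\mathrm{Bud}_1(s)$ with $R_{l-x}(s)\le10^8$.*

**Proof.** The network $(H,l')$ is obtained from $(H,l)$ by collapsing the central segment of length $l(f)-\tau$ in every edge of every bundle $E_f$. By Lemma 3, $T$ contains an edge of each bundle. By Lemma 4(b), $S^+$ contains the collapsed segment of this edge. Therefore, the image of $S^+$ is a core of length at most $\mathrm{Bud}_1(s)-\Delta$.

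By Lemma 4(a), this core is within distance $7a$ of all vertices and of all points on edges of $A$. The other edges of $H$ have $l'$-length at most $\tau+3$. Thus the core is within distance $7a+(\tau+3)/2\le30a$ of every point of $(H,l')$. By Proposition 1, SKELETON returns a core $S$ with $l'(S)\le\mathrm{Bud}_1(s)-\Delta$, within distance $720a$ of every vertex.

The next step deletes only pendant segments, and increases this distance by at most $\tau+3$. In the while loop, the two new paths have total length at most $28a<\tau\le l'(e')$. By Lemma 3, they lie in $H$ and use no bundle edge. So each iteration decreases the number of bundle edges in $S$, preserves connectivity, and increases neither $l'(S)$ nor the distance from any vertex to $S$. It follows that $x$ is a lowering of cost $l'(S)+\Delta\le\mathrm{Bud}_1(s)$.

Contracting the final core $S$ in $(H,l')$ gives $s$ eccentricity at most $720a+\tau+3$. In this contracted network, every edge $e$ has length $l(e)-x(e)$, except for the edges of the sets $E_f\setminus\{e_f\}$. Such an edge has length at least $\tau$ there. In $(G,l-x)$, its ends are joined through $e_f$ by a walk of length at most $28a+\tau+3\le2\tau$. Hence
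$$R_{l-x}(s)\le2(720a+\tau+3)<10^8.\qquad■$$

## 5. ARBITRARY COSTS AND THE APPROXIMABILITY OF THE DLP AND ELP PROBLEMS

Let the costs now be arbitrary, and scale them so that $\min c=1$. The substitution $\tilde l(e)=c(e)l(e)$, $\tilde x(e)=c(e)x(e)$ gives an instance with unit costs. It preserves the cost of each lowering, and on every edge
$$l-x\le\tilde l-\tilde x\le\rho\,(l-x).$$
For $R>0$, apply Proposition 3 to the lengths $\tilde l$, with $\rho R$ as the unit of length. We obtain a lowering of cost at most $\mathrm{Bud}_R(s)$ and eccentricity at most $10^8\rho R$.

Alternatively, take a minimum spanning tree for the weights $c(e)\max\{l(e)-R,0\}$, and shorten each of its edges to length $\min\{l(e),R\}$. The eccentricity becomes at most $|V|R$. The cost is at most $\mathrm{Bud}_R(s)$, because after an optimal lowering all edges of a shortest path tree have length at most $R$. This also covers $R=0$. Thus we achieve eccentricity $\kappa R$ at cost at most $\mathrm{Bud}_R(s)$, where
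$$\kappa=\min\{10^8\rho,|V|\}.$$

For ELP\*, let $B_0$ be the weight of a minimum spanning tree for $\tilde l$. If $B\ge B_0$, contract this tree. Otherwise, contracting what remains of a shortest path tree after an optimal lowering shows that $B_0\le B+\mathrm{Rad}_B(s)\sum_e c(e)$. Hence
$$0<R_0:=\frac{B_0-B}{\sum_e c(e)}\le\mathrm{Rad}_B(s)\le R_l(s).$$
Run the preceding algorithm for $R=R_0,2R_0,4R_0,\dots$ until it returns a lowering of cost at most $B$. This happens after polynomially many trials, with $R\le2\,\mathrm{Rad}_B(s)$.

For DLP and DLP\*, choose any vertex $s$. Since $R_{l-x}(s)\le D_{l-x}\le2R_{l-x}(s)$, only a further factor 2 is lost.

**Corollary 2.** *There is a constant-factor approximation algorithm for finding a subtree of $\mathcal G$, with partial edges allowed and total length at most $B$, that minimizes the largest distance from a vertex to the subtree.*

**Proof.** Let $t$ be the optimal value. If an optimal subtree contains no vertex, it is a segment within $t$ units of an end of its edge, and sliding it to this end at most doubles its value. So, with unit costs, $\mathrm{Rad}_B(s)\le2t$ for some vertex $s$. Approximate ELP\* for every $s$, and convert the best lowering into a subtree by Lemma 1. ■

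Some loss is necessary even for unit lengths and costs. Given an instance of SET COVER, join $s$ to one vertex for each set, and join each set to its elements. A cover of size $B$ gives eccentricity 1 at cost $B$. Conversely, if the eccentricity is at most $2-\epsilon$ at cost $B$, then the sets whose incident edges are lowered by at least $\epsilon$ in total form a cover of size at most $B/\epsilon$. Unless P = NP, SET COVER has no constant-factor approximation [9], so no constant below 2 is attainable for ELP\*. For arbitrary costs, the loss must be much larger.

**Proposition 4.** *For every fixed $0<\epsilon<1$, it is NP-hard to approximate ELP\* or DLP\* within the factor $\max\{\rho,|V|\}^{1-\epsilon}$.*

**Proof.** We use the classical encoding of 3-SAT by a path avoiding forbidden pairs. Given a formula, form a chain of blocks, one for each variable and each clause. A block consists of internally disjoint paths between two junction vertices, and consecutive blocks share a junction.

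The block of a variable $\xi$ has a *true* path, with an inner vertex for each occurrence of $\neg\xi$, and a *false* path, with an inner vertex for each occurrence of $\xi$. Each of these paths also has one extra inner vertex. The block of a clause has, for each of its literals, a path with a single inner vertex. Call all these edges *main*. Join the two vertices representing each occurrence by a *link*, so that the links form a matching.

Call a path between the two ends of the chain *good* if it uses only main edges and contains at most one end of each link. A good path exists if and only if the formula is satisfiable.

Let this graph have $m$ vertices, fix an integer $j>4/\epsilon$, and set $\rho=m^j$. Let $G$ consist of $\rho$ copies of the graph in series, so that $|V|\le m\rho$, and let $s$ be the first junction. Main edges have length $L=|V|\rho$ and cost 1. Links have length 1 and cost $\rho$. Let $\mu$ be $|V|-1$ minus the number of links, and set $B=\mu L$.

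If the formula is satisfiable, concatenate good paths of all copies. This path and the links form a forest. Extend it to a spanning tree and contract the $\mu$ main edges of this tree, at cost $B$. Every vertex reaches the contracted path inside its own copy, using at most $m/2$ links. Hence the diameter is at most $m$.

Suppose that the formula is unsatisfiable, and that a lowering of cost at most $B$ gives $s$ eccentricity $t<\rho$. Let $T$ be a shortest path tree from $s$. Each main edge of $T$ is lowered by at least $L-t$, and $(\mu+1)(L-t)>B$. Therefore, $T$ has exactly $\mu$ main edges and contains every link.

The path of $T$ from $s$ to the last junction uses a link in every copy. Otherwise, as no good path exists, it would contain both ends of an unused link, closing a cycle in $T$. So the links on this path are lowered by at least $\rho-t$ in total, and
$$\mu(L-t)+\rho(\rho-t)\le\mu L.$$
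Since $\mu\le m\rho$, we obtain $t\ge\rho/(m+1)$.

Thus both optimal values are at most $m$ in the satisfiable case and at least $\rho/(m+1)$ otherwise. The ratio of these bounds is at least
$$m^{j-3}>m^{(j+1)(1-\epsilon)}\ge\max\{\rho,|V|\}^{1-\epsilon}.\qquad■$$

In this reduction, $\rho$ grows with the size of the instance, so it leaves open the best factor for each fixed $\rho$. We have proved the following result:

**Theorem.** *Let $G=(V,E)$ be a connected undirected network with positive rational lengths and costs, let $\rho=\max c/\min c$, and let $\kappa=\min\{10^8\rho,|V|\}$. In polynomial time, one can find:*

*(i) for ELP and DLP, a lowering whose cost is at most the optimal cost, with eccentricity at most $\kappa R$ and diameter at most $2\kappa D$, respectively;*

*(ii) for ELP\* and DLP\*, a lowering of cost at most $B$ whose value is at most $2\kappa$ and $4\kappa$ times the optimum, respectively.*

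*Unless P = NP, the factors in (ii) cannot be replaced on all instances by $\rho^{1-\epsilon}$ or by $|V|^{1-\epsilon}$, for any fixed $\epsilon>0$.*
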